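# Optimal dependence on the metric in stochastic proximal quasi-Newton methods for non-convex composite optimization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study non-convex composite finite-sum problems in which the proximal subproblems are posed in a sequence of quasi-Newton metrics. For metrics with condition number at most $\kappa_1$, Wang, Wang and Yuan proved that $O(n+\kappa_1n^{2/3}/\epsilon)$ component gradients and $O(\kappa_1/\epsilon)$ subproblems yield an $\epsilon$-approximate solution. We give a method that needs $O(n+\sqrt n/\epsilon)$ component gradients, whatever the metrics are, and $O(\sqrt{\kappa_1}/\epsilon)$ subproblems. The metrics may change arbitrarily and need not be uniformly bounded. In general, the accuracy is governed by the sum of the inverse square roots of their condition numbers. We prove a matching lower bound for all randomized methods and every prescribed sequence of condition numbers. Under the constrained proximal Polyak–Łojasiewicz (CP-PL) inequality the method converges linearly, and both oracle counts are again optimal.

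**KEYWORDS** Non-convex composite optimization; proximal quasi-Newton method; variable metric; variance reduction; Polyak–Łojasiewicz inequality; lower complexity bound

**MATHEMATICS SUBJECT CLASSIFICATION** 65K10; 90C26; 90C53; 90C60

## 1. Introduction

The subject of this paper is the problem

$$\min_{x\in\mathcal X}\ P(x)=F(x)+h(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x). \tag{1}$$

Here $\mathcal X\subseteq\mathbb R^d$ is closed and convex, $h$ is convex, and the $f_i$ are $L$-smooth but may be non-convex. Regularized empirical risk minimization is the standard example. We write $\Delta$ for a bound on the initial optimality gap and $\epsilon$ for the target value of a squared stationarity measure.

When $h=0$ and $\mathcal X=\mathbb R^d$, the number of calls to the stochastic first-order oracle ($\mathcal{SFO}$) needed for (1) is known. SPIDER [4] and PAGE [10] use the recursive estimator of SARAH [12] and make $O(n+\sqrt nL\Delta/\epsilon)$ calls. Peng, Tang and Jia [13] recently showed that this is optimal even when every component is $L$-smooth. For composite problems with a Euclidean proximal map, the same bound is attained in [14,21], improving on the $n^{2/3}$ bound of [15].

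Proximal quasi-Newton methods [1,9] replace the Euclidean proximal step by

$$\arg\min_{y\in\mathcal X}\Big\{\langle g,y-x\rangle+\frac1{2\eta}\|y-x\|_{B_j}^2+h(y)\Big\}, \tag{2}$$

where $B_j\succ0$ comes from an update rule such as damped L-BFGS [19] or SR1. One solution of (2) counts as a call to the constrained proximal oracle ($\mathcal{CPO}$). Wang, Wang and Yuan [20] analysed a framework, SPQN, that accepts any rule with $\underline\lambda\mathbb I_d\preceq B_j\preceq\overline\lambda\mathbb I_d$. With $\kappa_1=\overline\lambda/\underline\lambda$, their main result [20, Theorem 3.2 and Corollary 3.1] gives $O(n+\kappa_1n^{2/3}L\Delta/\epsilon)$ $\mathcal{SFO}$ calls and $O(\kappa_1L\Delta/\epsilon)$ $\mathcal{CPO}$ calls.

The closest later results improve the dependence on $n$. Zhang *et al.* [25] obtain the order $\sqrt n/\epsilon$ for smooth problems. Fort and Moulines [5] obtain it for composite problems whose metric is a function of the iterate. In both works the constants depend on the spectral bounds of the metrics. Yang *et al.* [23] combine quasi-Newton directions with an additional proximal gradient step and obtain the order $n^{2/3}/\epsilon$. A sharper analysis of the plain iteration (2) cannot remove the factor $\kappa_1$, as Remark 3.1 shows.

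For one fixed metric, a square-root dependence on the condition number is familiar from accelerated and splitting methods for convex problems [7,11]. Quasi-Newton metrics change, however, and accelerated variable metric methods [2,6] restrict how successive metrics are related. We show that no such restriction is needed for (1), and we determine how both oracle counts depend on the metrics.

**Contributions.** We prove the following.

(i) We propose an averaged framework, A-SPQN. Its $\mathcal{SFO}$ complexity does not depend on the metrics, and its $\mathcal{CPO}$ complexity grows as $\sqrt{\kappa_1}$. More generally, let $s_j^2$ bound the condition number of $B_j$ and put $\Sigma_J=\sum_{j\le J}1/s_j$. Then $J$ subproblems give accuracy $O(L\Delta/(1+\Sigma_J))$.

(ii) Under the CP-PL inequality with constant $\mu$, the expected gap of the last iterate is $O(\Delta e^{-c\Sigma_J/\kappa_2})$, where $\kappa_2=L/\mu$ and $c>0$ is universal.

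(iii) Both rates are optimal for every sequence $(s_j)$, the second once $\kappa_2$ exceeds a universal constant. This holds among all randomized methods that access $h$ and $\mathcal X$ through (2).

For bounded condition numbers the orders are as follows, with $\Lambda=\log(\Delta/\epsilon)$.

| | SPQN [20] | A-SPQN | Lower bound |
|---|---|---|---|
| $\mathcal{SFO}$ | $n+\kappa_1n^{2/3}L\Delta/\epsilon$ | $n+\sqrt nL\Delta/\epsilon$ | [13] |
| $\mathcal{CPO}$ | $\kappa_1L\Delta/\epsilon$ | $\sqrt{\kappa_1}L\Delta/\epsilon$ | Theorem 4.1 |
| $\mathcal{SFO}$, CP-PL | $(n+\kappa_1\kappa_2n^{2/3})\Lambda$ | (7), at most $(n+\sqrt n\kappa_2)\Lambda$ | [13] |
| $\mathcal{CPO}$, CP-PL | $\kappa_1\kappa_2\Lambda$ | $\sqrt{\kappa_1}\kappa_2\Lambda$ | Theorem 4.2 |

The stationarity measure in [20] depends on the stepsize. Theorem 3.2 covers it for every stepsize, at an additive cost of $n$ gradients and $O(\sqrt{\kappa_1}\log(2\kappa_1))$ subproblems. For $B_j=\mathbb I_d$ our bounds reduce to the known Euclidean orders, so the gain lies in the dependence on the metrics.

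**Organization.** Section 2 fixes the assumptions and the oracles. Section 3 describes A-SPQN and its complexity. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are collected in the appendices.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_B^2=\langle x,Bx\rangle$. The function $\psi$ equals $h$ on $\mathcal X$ and $+\infty$ elsewhere. We extend $P$ as $F+\psi$ and put $\partial P=\nabla F+\partial\psi$ and $P^*=\inf P$. In all formal statements, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## 2. Preliminaries

Our standing assumption is the following.

**AS1** (a) Each $f_i$ is continuously differentiable, and for all $x,y\in\mathcal X$,
$$\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2 .$$
(b) $\mathcal X$ is closed and convex, and $\psi$ is proper, lower semi-continuous and convex.

(c) A point $x^0\in\operatorname{dom}\psi$ with $P(x^0)-P^*\le\Delta<\infty$ is given.

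Part (a) is weaker than the smoothness of every component assumed in [20]. It implies that $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

Following [8,20], for $x\in\operatorname{dom}\psi$ and $\alpha>0$ we define

$$\mathcal D(x,g,\alpha)=-2\alpha\min_y\Big\{\langle g,y-x\rangle+\frac\alpha2\|y-x\|^2+\psi(y)-\psi(x)\Big\}\ge0. \tag{3}$$

This is the quantity $\mathcal D_h^{\mathcal X}(x,g,\mathbb I_d,\alpha)$ of [20]. We abbreviate $\mathcal D_\alpha(x)=\mathcal D(x,\nabla F(x),\alpha)$ and set $\mathcal D_\alpha=+\infty$ outside $\operatorname{dom}\psi$. If $\psi=0$, then $\mathcal D_\alpha(x)=\|\nabla F(x)\|^2$.

**Lemma 2.1:** *Let $x\in\operatorname{dom}\psi$. Then*

(a) *$\mathcal D(x,g,\alpha)$ is non-decreasing in $\alpha$;*

(b) *$\mathcal D_\alpha(x)\le\operatorname{dist}(0,\partial P(x))^2$ for every $\alpha>0$;*

(c) *$\mathcal D(x,g,\alpha)\le2\mathcal D(x,g',\alpha)+2\|g-g'\|^2$ for all $g,g'$.*

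**Definition 2.1 ([20]):** Problem (1) satisfies the CP-PL inequality with constant $\mu\in(0,L]$ if $\mathcal D_L(x)\ge2\mu(P(x)-P^*)$ on $\operatorname{dom}\psi$.

**Definition 2.2:** A random point $\bar x$ is an $\epsilon$-approximate solution if $\mathbb E[\mathcal D_L(\bar x)]\le\epsilon$.

An $\mathcal{SFO}$ call returns one gradient $\nabla f_i(x)$. The $j$th $\mathcal{CPO}$ call takes $(x,g,\eta)$ and returns the point (2), denoted by $\mathcal{CPO}_j(x,g,\eta)$. A method may multiply vectors by $B_j$, but it has no other access to $h$ or $\mathcal X$. SPQN works within this model.

## 3. An averaged framework for SPQN methods

The rule that generates the metrics is left free, apart from the next assumption.

**AS2** Each $B_j$ is symmetric and is supplied with numbers $0<\underline\lambda_j\le\overline\lambda_j$ such that $\underline\lambda_j\mathbb I_d\preceq B_j\preceq\overline\lambda_j\mathbb I_d$. The quantities

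$$s_j=\sqrt{\overline\lambda_j/\underline\lambda_j},\qquad \Sigma_J=\sum_{j=1}^J\frac1{s_j}$$

satisfy $\Sigma_J\to\infty$.

The matrix $B_j$ may depend on everything drawn before the $j$th call, including the current minibatch. It may change at every call or only occasionally. We speak of the *bounded case* when $s_j^2\le\kappa_1$ for all $j$. This includes the setting of [20].

The main device is the following inner procedure.

---

**Algorithm 3.1** AVG$(x,g,\alpha)$

1. Set $p=q=0$ and $\sigma=0$.
2. **while** $\sigma<6$ **do**
   - Let $j$ be the index of the next $\mathcal{CPO}$ call. Set $\lambda=(\underline\lambda_j\overline\lambda_j)^{1/2}$, $A=B_j/\lambda$ and $t=1/(4s_j)$.
   - Compute $y=\mathcal{CPO}_j\big(x,\ g+\alpha(p+Aq),\ \lambda/\alpha\big)-x$.
   - Set $v=-p-A(y+q)$.
   - Update $p\leftarrow(1-t)p+ty$, $\ q\leftarrow(1-t)q+tv$, $\ \sigma\leftarrow\sigma+1/s_j$.
3. **Output:** $x+p$.

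---

The first pass solves the ordinary quasi-Newton subproblem with a long stepsize. Each pass produces a step $y$ and a subgradient $\alpha v-g\in\partial\psi(x+y)$. Their running averages correct the linear term of the next subproblem. Reusing the subgradient from a proximal step is in the spirit of hybrid proximal methods [17]. The particular correction above contracts a potential that contains no metric, which is why the $B_j$ may vary freely.

**Lemma 3.1:** *Under AS1(b) and AS2, for $x\in\operatorname{dom}\psi$ the output of Algorithm 3.1 satisfies*

$$\langle g,p\rangle+\frac\alpha2\|p\|^2+\psi(x+p)-\psi(x)\le-\frac{\mathcal D(x,g,\alpha)}{4\alpha}. \tag{4}$$

Thus AVG achieves half of the best possible decrease of the model in (3). In the bounded case it makes at most $\lceil6\sqrt{\kappa_1}\rceil$ calls, and it never evaluates a gradient. We combine it with the estimator of [4,12].

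---

**Algorithm 3.2** A-SPQN$(x^0,T,m,b)$

1. **for** $k=0,\dots,T-1$ **do**
   - If $m$ divides $k$, set $g^k=\nabla F(x^k)$.
   - Otherwise draw a minibatch $M_k$ of $b$ independent uniform indices, independently of the past, and set
   $$g^k=g^{k-1}+\frac1b\sum_{i\in M_k}\big(\nabla f_i(x^k)-\nabla f_i(x^{k-1})\big).$$
   - Set $x^{k+1}=\mathrm{AVG}(x^k,g^k,2L)$.
2. **Output:** $x^T$, and a point $x_a$ drawn uniformly from $x^0,\dots,x^{T-1}$.

---

Each run of AVG ends with $6\le\sigma<7$. Hence the total number $J$ of $\mathcal{CPO}$ calls and the number of $\mathcal{SFO}$ calls satisfy

$$6T\le\Sigma_J<7T,\qquad \#\mathcal{SFO}\le\lceil T/m\rceil(n+2bm). \tag{5}$$

### 3.1. Theoretical properties

**Theorem 3.1:** *Suppose that AS1–AS2 hold and $b\ge9m$. Then*

$$\mathbb E[\mathcal D_L(x_a)]\le\mathbb E[\mathcal D_{2L}(x_a)]\le\frac{16L\Delta}{T}. \tag{6}$$

**Corollary 3.1 (Complexity):** *Let $\epsilon\le L\Delta$, $m=\lceil\sqrt n\rceil$, $b=9m$ and $T=\lceil16L\Delta/\epsilon\rceil$. Under AS1–AS2, A-SPQN returns an $\epsilon$-approximate solution with $O(n+\sqrt nL\Delta/\epsilon)$ $\mathcal{SFO}$ calls. Its number $J$ of $\mathcal{CPO}$ calls satisfies $\Sigma_J=O(L\Delta/\epsilon)$. In the bounded case, $J=O(\sqrt{\kappa_1}L\Delta/\epsilon)$.*

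The theorem in [20] bounds $\mathcal D_\alpha$ at $\alpha=\overline\lambda/\eta$, which can exceed $2L$. One final run of the inner loop controls all values of $\alpha$.

**Theorem 3.2:** *Assume the hypotheses of Theorem 3.1 and the bounded case. Run the loop of $\mathrm{AVG}(x_a,\nabla F(x_a),2L)$ for exactly $1+\lceil4\sqrt{\kappa_1}\ln(4\kappa_1)\rceil$ passes, and let $\tilde x$ be the last answer of the oracle. Then*

$$\mathbb E\Big[\sup_{\alpha>0}\mathcal D_\alpha(\tilde x)\Big]\le\mathbb E\big[\operatorname{dist}(0,\partial P(\tilde x))^2\big]\le\frac{144L\Delta}{T}.$$

**Remark 3.1:** The factor $\kappa_1$ is unavoidable for the plain iteration (2) with a constant stepsize. Let $\epsilon\le L\Delta/16$ and $\nu=4\epsilon/\Delta$. Take $\psi=0$, $B_j=\operatorname{diag}(1,\kappa_1)$ and $f_i(x)=(Lx_1^2+\nu x_2^2)/2$ for all $i$. Start where $Lx_1^2=\nu x_2^2=\Delta$. The SVRG and SARAH estimators are then exact.

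If $\eta\ge2/L$, then $|x_1|$ never decreases, so $\|\nabla F\|^2\ge L\Delta$ at all iterates. If $\eta<2/L$, each step multiplies $x_2$ by at least $1-2\nu/(\kappa_1L)$. Since $(\nu x_2)^2$ starts at $4\epsilon$, at least $\kappa_1L\Delta/(16\epsilon)$ steps are needed to reach $\|\nabla F\|^2\le\epsilon$.

For the MSSR1 update of [20], the extreme eigenvalues are explicit. The spectral ratio in [20, Theorem 4.2] grows with $d$, whereas the following bound does not.

**Corollary 3.2:** *Let the metrics be generated by [20, Algorithm 4.1] with damping parameters $\theta_1,\theta_2$, starting from the identity. Let $\underline\lambda_j,\overline\lambda_j$ be their extreme eigenvalues. Then Corollary 3.1 holds with $J=O(\sqrt{\theta_2/\theta_1}\,L\Delta/\epsilon)$.*

### 3.2. Linear convergence under the CP-PL inequality

No restarts are needed in this case.

**Theorem 3.3:** *Suppose that AS1–AS2 and the CP-PL inequality hold, and let $\kappa_2=L/\mu$. If $b\ge5m\,e^{m/(7\kappa_2)}$, then*

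$$\mathbb E[P(x^T)-P^*]\le\Big(1-\frac1{8\kappa_2}\Big)^T\Delta .$$

**Corollary 3.3 (Complexity):** *Suppose that AS1–AS2 and the CP-PL inequality hold, and let $\epsilon\le\Delta/2$. For suitable $T,m,b$, A-SPQN achieves $\mathbb E[P(x^T)-P^*]\le\epsilon$ with*

$$\#\mathcal{SFO}=\begin{cases}O\big(n+\sqrt n\,\kappa_2\log(\Delta/\epsilon)\big),&\kappa_2\ge\sqrt n,\\[4pt] O\Big(n+\dfrac{n\log(\Delta/\epsilon)}{1+\log(\sqrt n/\kappa_2)}\Big),&\kappa_2<\sqrt n,\end{cases} \tag{7}$$

*and $\Sigma_J=O(\kappa_2\log(\Delta/\epsilon))$. In the bounded case, $J=O(\sqrt{\kappa_1}\kappa_2\log(\Delta/\epsilon))$.*

## 4. Lower complexity bounds

The optimality of the $\mathcal{SFO}$ counts follows from Peng, Tang and Jia [13, Theorems 3.1 and 3.3]. They consider $\psi=0$, individually $L$-smooth components, $n$ above a universal constant, and randomized methods with a small constant failure probability. They prove two lower bounds, where $c>0$ is universal:

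- Reaching $\|\nabla F\|^2\le\epsilon$ takes $\Omega(n+\sqrt nL\Delta/\epsilon)$ calls when $\epsilon\le cL\Delta$.
- Under the PL inequality, reaching $F-\inf F\le\epsilon$ takes the order (7) when $\kappa_2\ge3$ and $\epsilon\le c\Delta$.

When $\psi=0$ and the metrics are fixed in advance, the $\mathcal{CPO}$ reveals nothing. These bounds therefore apply in our model.

We now bound the number of subproblems. Given $s_1,\dots,s_J\ge1$ and an even $d$, let

$$B_j=\operatorname{diag}\big(s_j\mathbb I_{d/2},\ s_j^{-1}\mathbb I_{d/2}\big). \tag{8}$$

A *$(J,J')$-method* is any measurable randomized procedure that makes at most $J$ $\mathcal{CPO}$ calls and at most $J'$ $\mathcal{SFO}$ calls, and then outputs a point $\hat x$. It knows the matrices (8) in advance. Its query points, linear terms and stepsizes are unrestricted, and its $\mathcal{SFO}$ may also return function values.

**Theorem 4.1:** *There is a universal $c>0$ with the following property. For all $n,L,\Delta,J,J'$ and $s_1,\dots,s_J\ge1$, there is a dimension $d$ in which every $(J,J')$-method, on some problem satisfying AS1, has*

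$$\mathcal D_L(\hat x)\ge\frac{cL\Delta}{1+\Sigma_J}$$

*with probability at least $1/2$.*

**Theorem 4.2:** *There are universal $c,C>0$ with the following property. For the data of Theorem 4.1 and any $\kappa_2\ge C$, there is a dimension $d$ in which every $(J,J')$-method, on some problem satisfying AS1 and the CP-PL inequality with $\mu=L/\kappa_2$, has*

$$P(\hat x)-P^*\ge c\,\Delta\exp(-C\,\Sigma_J/\kappa_2)$$

*with probability at least $1/2$.*

In both theorems $h=0$, $\mathcal X$ is compact, and $f_1=\dots=f_n$ is bounded and infinitely differentiable. The hard problems therefore also satisfy assumption AS1 of [20]. By Lemma 2.1, Theorem 4.1 applies as well to $\mathcal D_\alpha$ for $\alpha\ge L$ and to $\operatorname{dist}(0,\partial P)^2$.

Taking $s_j=\sqrt{\kappa_1}$ gives, for small $\epsilon$, the lower bounds $\Omega(\sqrt{\kappa_1}L\Delta/\epsilon)$ and $\Omega(\sqrt{\kappa_1}\kappa_2\log(\Delta/\epsilon))$. These hold already for a single known diagonal metric. Theorem 4.1 also shows that the condition $\Sigma_J\to\infty$ in AS2 is necessary for a dimension-free guarantee at every accuracy.

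The construction uses several known ideas:

- gated chains and hidden random directions [3,22];
- long relay paths, as in decentralized optimization [16,18];
- geometric weights for the PL case [13,24].

The new element is a relay built into the feasible set and matched to the metrics. The $j$th subproblem advances only one cell along it, and that cell weakens the transmitted signal only by the factor $(s_j-1)/(s_j+1)$.

## 5. Conclusion

We have determined the worst-case cost of using a given sequence of quasi-Newton metrics in problem (1). The metrics need not affect the number of component gradients. A subproblem whose metric has condition number $s^2$ is worth a fraction of order $1/s$ of a Euclidean proximal step. A-SPQN attains both limits at once, with or without the CP-PL inequality.

Like the theorem in [20], these are guarantees over all admissible metrics. They do not quantify the benefit of a metric that approximates the Hessian well, and we make no claim about numerical performance. The lower bounds require high dimension and oracle access to $\psi$. We do not know whether the additive logarithmic term in Theorem 3.2 is necessary.

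## Appendices

### Appendix 1. Proof of the lemma in Section 2

**Proof of Lemma 2.1:** Part (a) is [20, Lemma 2.3] with $B=\mathbb I_d$.

For (b), let $\xi\in\partial P(x)$. By convexity of $\psi$, the expression minimized in (3) with $g=\nabla F(x)$ is at least
$$\langle\xi,y-x\rangle+\frac\alpha2\|y-x\|^2\ge-\frac{\|\xi\|^2}{2\alpha}.$$

For (c), insert
$$\langle g-g',y-x\rangle\ge-\frac\alpha4\|y-x\|^2-\frac1\alpha\|g-g'\|^2$$
into (3). This gives $\mathcal D(x,g,\alpha)\le2\mathcal D(x,g',\alpha/2)+2\|g-g'\|^2$. Now apply (a). ∎

### Appendix 2. Proofs of the results in Section 3

Fix the input $(x,g,\alpha)$ of Algorithm 3.1 and write $\mathcal D=\mathcal D(x,g,\alpha)$. Define

$$\varphi(y)=\frac{\langle g,y\rangle+\psi(x+y)-\psi(x)}\alpha,\qquad \phi(y)=\varphi(y)+\frac12\|y\|^2 .$$

Let $y^*$ minimize $\phi$. Then $-y^*\in\partial\varphi(y^*)$, $\phi(0)=0$ and $\phi(y^*)=-\mathcal D/(2\alpha^2)$. Strong convexity gives $\|y^*\|^2\le\mathcal D/\alpha^2$. Our potential is

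$$\mathcal E(p,q)=\phi(p)-\phi(y^*)+\frac12\|q+y^*\|^2 .$$

It is $1$-strongly convex, and

$$\mathcal E(0,0)\le\frac{\mathcal D}{\alpha^2},\qquad \|p-y^*\|^2+\|q+y^*\|^2\le2\mathcal E(p,q). \tag{A1}$$

**Lemma A.1:** *Consider a pass of Algorithm 3.1 with $s=s_j$ that starts from $(p,q)$, computes $(y,v)$ and ends at $(p^+,q^+)$. Then $v\in\partial\varphi(y)$, and*

$$\mathcal E(p^+,q^+)\le\Big(1-\frac1{4s}\Big)\mathcal E(p,q), \tag{A2}$$

$$\|y-y^*\|^2+\|v+y^*\|^2\le4s^2\,\mathcal E(p,q). \tag{A3}$$

**Proof:** The spectrum of $A$ lies in $[1/s,s]$. Dividing the subproblem by $\alpha$ shows that $y$ minimizes
$$\varphi(y)+\langle p+Aq,y\rangle+\tfrac12\|y\|_A^2 .$$
Hence $v\in\partial\varphi(y)$. In particular $\varphi(y)-\varphi(y^*)\le\langle v,y-y^*\rangle$, so

$$\mathcal E(y,v)=\varphi(y)-\varphi(y^*)+\langle v,y^*\rangle+\tfrac12\|y\|^2+\tfrac12\|v\|^2\le\tfrac12\|y+v\|^2 .$$

Put $N=\|y-p\|^2+\|v-q\|^2$. Strong convexity of $\mathcal E$ gives

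$$\begin{aligned}\mathcal E(p^+,q^+)&\le(1-t)\mathcal E(p,q)+t\,\mathcal E(y,v)-\frac{t(1-t)}2N\\&\le(1-t)\mathcal E(p,q)+\frac t2\big(\|y+v\|^2-N+tN\big).\end{aligned} \tag{A4}$$

Let $z=y+q$ and $r=p+q$. Then
$$y-p=z-r,\qquad v-q=-Az-r,\qquad y+v=z-Az-r .$$
Expanding the squares yields
$$\|y+v\|^2-N=-2\langle z,Az\rangle-\|r\|^2 .$$
Both $\|z\|^2$ and $\|Az\|^2$ are at most $s\langle z,Az\rangle$. Therefore
$$N\le2\|z\|^2+2\|Az\|^2+4\|r\|^2\le4s\langle z,Az\rangle+4\|r\|^2 .$$
Since $t=1/(4s)$ and $s\ge1$, we get $tN\le\langle z,Az\rangle+\|r\|^2$. The last bracket in (A4) is thus non-positive, which proves (A2).

For (A3), put $\pi=y-y^*$ and $\zeta=v+y^*$. Monotonicity of $\partial\varphi$ gives $\langle\pi,\zeta\rangle\ge0$. Moreover,
$$\zeta+A\pi=-(p-y^*)-A(q+y^*).$$
Using (A1), we obtain

$$\frac{\|\pi\|^2+\|\zeta\|^2}s\le\|\zeta+A\pi\|_{A^{-1}}^2\le2s\big(\|p-y^*\|^2+\|q+y^*\|^2\big)\le4s\,\mathcal E(p,q).\qquad∎$$

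**Proof of Lemma 3.1:** The loop terminates by AS2. By (A1) and (A2), its final pair satisfies
$$\mathcal E(p,q)\le e^{-6/4}\,\frac{\mathcal D}{\alpha^2}\le\frac{\mathcal D}{4\alpha^2}.$$
Hence $\alpha\phi(p)\le\alpha\phi(y^*)+\mathcal D/(4\alpha)=-\mathcal D/(4\alpha)$. This is (4). ∎

**Proof of Theorem 3.1:** By (4), all iterates lie in $\operatorname{dom}\psi$. Put $p^k=x^{k+1}-x^k$ and $e^k=\nabla F(x^k)-g^k$. The smoothness of $F$ and (4) with $\alpha=2L$ give

$$P(x^{k+1})\le P(x^k)-\frac{\mathcal D(x^k,g^k,2L)}{8L}+\langle e^k,p^k\rangle-\frac L2\|p^k\|^2 .$$

We have $\langle e^k,p^k\rangle\le\|e^k\|^2/L+L\|p^k\|^2/4$. By Lemma 2.1(c), $\mathcal D(x^k,g^k,2L)\ge\frac12\mathcal D_{2L}(x^k)-\|e^k\|^2$. Therefore, on every sample path,

$$P(x^{k+1})\le P(x^k)-\frac{\mathcal D_{2L}(x^k)}{16L}+\frac9{8L}\|e^k\|^2-\frac L4\|p^k\|^2. \tag{A5}$$

If $m$ divides $k$, then $e^k=0$. Otherwise, condition on everything before $M_k$ is drawn. The increment $e^k-e^{k-1}$ then has mean zero, and by AS1(a) its second moment is at most $L^2\|p^{k-1}\|^2/b$. Thus
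$$\mathbb E\|e^k\|^2\le\mathbb E\|e^{k-1}\|^2+\frac{L^2}b\,\mathbb E\|p^{k-1}\|^2 .$$
Together with (A5) and $P\ge P^*$, this shows by induction that all expectations below are finite.

Let $I$ be a set of at most $m$ consecutive indices starting at a multiple of $m$. The last recursion gives

$$\sum_{k\in I}\mathbb E\|e^k\|^2\le\frac{mL^2}b\sum_{k\in I}\mathbb E\|p^k\|^2. \tag{A6}$$

Sum (A5) over $k<T$ and take expectations. By (A6) and $b\ge9m$, the last two terms have a non-positive total. Hence $\sum_{k<T}\mathbb E[\mathcal D_{2L}(x^k)]\le16L\Delta$. The first inequality in (6) follows from Lemma 2.1(a). ∎

**Proof of Corollary 3.1:** Substitute the parameters into (5) and (6), noting that $n+2bm=O(n)$. In the bounded case, $J\le\sqrt{\kappa_1}\,\Sigma_J$. ∎

**Proof of Theorem 3.2:** Here $\alpha=2L$ and $\mathcal D=\mathcal D_{2L}(x_a)$. Before the last pass, (A1) and (A2) give $\mathcal E(p,q)\le\mathcal D/(4\kappa_1\alpha^2)$. By (A3) and $\|y^*\|\le\sqrt{\mathcal D}/\alpha$, the last pair satisfies $\|y\|,\|v\|\le2\sqrt{\mathcal D}/\alpha$.

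Since $\tilde x=x_a+y$ and $\alpha v-\nabla F(x_a)\in\partial\psi(\tilde x)$,
$$\operatorname{dist}(0,\partial P(\tilde x))\le\alpha\|v\|+L\|y\|\le3\sqrt{\mathcal D}.$$
The claim follows from (6) and Lemma 2.1(b). ∎

**Proof of Corollary 3.2:** MSSR1 uses a step $z$ and a damped gradient difference $v$. Put $a=\|z\|^2$, $\beta=\langle z,v\rangle$ and $c=\|v\|^2$. The damping ensures $\theta_1a\le\beta$ and $c\le\theta_2\beta$.

The update is $B^{-1}=\tau\mathbb I_d+uu^T$, where $\tau$ is the smaller root of $\tau^2-2(a/\beta)\tau+a/c=0$. Either $u=0$, in which case $s_j=1$, or $u=(z-\tau v)/\sqrt{\beta-\tau c}$. In the second case the largest eigenvalue of $B^{-1}$ is
$$\tau'=\tau+\|u\|^2=\frac{a-\tau\beta}{\beta-\tau c}=\frac a{c\tau},$$
where the last equality is the quadratic equation rearranged. So $\tau'$ is the larger root, and $\tau'\le2a/\beta$. Hence
$$s_j^2\le\frac{\tau'}\tau=\frac{c\,\tau'^2}a\le\frac{4ac}{\beta^2}\le\frac{4\theta_2}{\theta_1}.\qquad∎$$

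**Proof of Theorem 3.3:** Put $\delta_k=\mathbb E[P(x^k)-P^*]$ and $\gamma=1/(8\kappa_2)\le1/8$. Lemma 2.1(a), the CP-PL inequality and (A5) give
$$\delta_{k+1}\le(1-\gamma)\delta_k+\frac9{8L}\mathbb E\|e^k\|^2-\frac L4\mathbb E\|p^k\|^2 .$$
Let $m$ divide $k_0$, and let $k_0<k\le k_0+m$. Unrolling this recursion and using (A6) yields
$$\delta_k\le(1-\gamma)^{k-k_0}\delta_{k_0}+\Big(\frac{9mL}{8b}-\frac L4(1-\gamma)^m\Big)\sum_{i=k_0}^{k-1}\mathbb E\|p^i\|^2 .$$
Since $1-\gamma\ge e^{-8\gamma/7}=e^{-1/(7\kappa_2)}$, the condition on $b$ makes the coefficient of the sum non-positive. Induction over $k_0$ completes the proof. ∎

**Proof of Corollary 3.3:** Take $T=\lceil8\kappa_2\ln(\Delta/\epsilon)\rceil$ and $b=\lceil5me^{m/(7\kappa_2)}\rceil$.

If $\kappa_2\ge\sqrt n$, let $m=\lceil\sqrt n\rceil$, so that $bm=O(n)$. Otherwise put $\omega=\sqrt n/\kappa_2>1$ and $m=\lceil\kappa_2(1+\ln\omega)\rceil$. Then
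$$bm=O\big(\kappa_2^2(1+\ln\omega)^2\omega^{1/7}\big)=O(\kappa_2^2\omega^2)=O(n).$$
In both cases (5) gives $\#\mathcal{SFO}=O(n+nT/m)$ and $\Sigma_J<7T$. ∎

### Appendix 3. Proofs of the theorems in Section 4

One family of problems serves for both theorems. We construct it, establish its geometry in Lemmas A.2 and A.3, and bound what a method can learn in Lemma A.4.

**Levels.** Put $s_0=1$, and $s_l=1$ for $l>J$. Let $l_0=0$, and let $l_k$ be the first index with
$$\sum_{l_{k-1}<l\le l_k}\frac1{s_l}\ge\frac12 .$$
With $K_0=\lfloor2\Sigma_J\rfloor+1$ we have $K_0/2>\Sigma_J$, and so $l_{K_0}>J$. Fix an integer $K\ge K_0$ and $\rho\in(0,1]$, and set

$$M=l_K,\qquad\bar s=\max_{l\le M}s_l,\qquad w_k=\rho^{k-1},\qquad W_k=\sum_{i=k}^Kw_i^2 .$$

The indices $0,\dots,M$ are called *levels*. The levels $l_0,\dots,l_K$ are *ports*, and the others are *cells*.

**Coordinates.** Let $d=2D(M+1)$, where $D$ is chosen in Lemma A.4. Write $x=(x_0,\dots,x_M)$ with $x_l=(x_l^+,x_l^-)\in\mathbb R^D\times\mathbb R^D$. Order the coordinates so that the matrix (8) multiplies every $x_l^+$ by $s_j$ and every $x_l^-$ by $1/s_j$. Define
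$$|x_l|_l^2=s_l\|x_l^+\|^2+s_l^{-1}\|x_l^-\|^2 .$$
For $1\le l\le J$, this is the norm induced by $B_l$ on block $l$.

Given unit vectors $u_l^\pm\in\mathbb R^D$, put $\xi_l^\pm=\langle u_l^\pm,x_l^\pm\rangle$. Define the linear functionals

$$(a_l,b_l)=\begin{cases}(\xi_l^+,\ \xi_l^-),&l\text{ a port},\\[4pt]\Big(\dfrac{s_l\xi_l^++\xi_l^-}{\sqrt{2s_l}},\ \dfrac{s_l\xi_l^+-\xi_l^-}{\sqrt{2s_l}}\Big),&l\text{ a cell}.\end{cases}$$

In both cases $a_l$ and $b_l$ are orthogonal in the inner product dual to $|\cdot|_l$. The squared dual norm of $a_l$ is $1/s_l$ at a port and $1$ at a cell.

For $k=1,\dots,K$, put $\mathrm{in}_k=b_{l_{k-1}}$ and $\mathrm{out}_k=a_{l_k}$. The $k$th *relay* $V_k$ is the subspace whose Euclidean orthonormal coordinates are $\mathrm{in}_k$, $\mathrm{out}_k$ and the $\xi_l^\pm$ with $l_{k-1}<l<l_k$. The relays are mutually orthogonal. We write $x_{[k]}$ for the component of $x$ in $V_k$.

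**Constraints and objective.** For $0\le\tau\le w_K/20$, let $\mathcal Y_\tau$ be the polyhedron defined by

$$|a_l-b_{l-1}|\le\tau,\qquad b_{l-1}\ge-\tau\qquad(l=1,\dots,M). \tag{A7}$$

Each of these constraints involves only one relay.

Let $\Phi(t)=6-2e^{1-t}$. It is concave, and $\Phi$, $\Phi'$ and $-\Phi''$ take values in $[0,6]$ for $t\ge-1/20$. Fix a non-decreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,1/16]$ and $1$ on $[1/8,\infty)$. Put $\Psi_0=1$ and $\Psi_k=\Psi(\mathrm{out}_k/w_k)$, and define

$$\bar F(x)=\frac12\|x\|^2-\sum_{k=1}^Kw_k^2\,\Psi_{k-1}\,\Phi\Big(\frac{\mathrm{in}_k}{w_k}\Big). \tag{A8}$$

We split $\bar F=G+H$, where

$$G(x)=\frac12\|x\|^2-\sum_{k=1}^Kw_k^2\,\Phi\Big(\frac{\mathrm{in}_k}{w_k}\Big),\qquad H(x)=\sum_{k=2}^Kw_k^2(1-\Psi_{k-1})\,\Phi\Big(\frac{\mathrm{in}_k}{w_k}\Big).$$

The function $G$ is $1$-strongly convex. It separates over the relays and their common orthogonal complement. On $\mathcal Y_\tau$ we have $\mathrm{in}_k/w_k\ge-1/20$, and hence $H\ge0$.

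The $k$th summands of $\bar F$ and $H$ depend only on the two orthonormal coordinates of port $l_{k-1}$, and $w_k\le w_{k-1}$. Consequently there are universal constants $\ell,c_1\ge1$ such that, on $\mathcal Y_\tau$:

- $\nabla\bar F$ is $\ell$-Lipschitz;
- the $k$th summand of $H$ has gradient norm at most $c_1w_k$, and these gradients are mutually orthogonal.

**Lemma A.2:** *There is $\tau\in(0,w_K/20]$, independent of $D$ and of the $u_l^\pm$, such that the minimizer $x^*$ of $G$ on $\mathcal Y_\tau$ lies in $V_1+\dots+V_K$ and satisfies*
$$\mathrm{out}_k(x^*)\ge w_k/4,\qquad\|x^*_{[k]}\|\le2w_k\qquad(k=1,\dots,K).$$

**Proof:** The component of $x^*$ orthogonal to the relays vanishes by separability. In the coordinates $\xi$, the remaining problem does not involve $D$ or the $u_l^\pm$.

First let $\tau=0$, so that $a_l=b_{l-1}\ge0$. At a cell,
$$(\xi_l^+)^2+(\xi_l^-)^2\ge2\xi_l^+\xi_l^-=a_l^2-b_l^2,$$
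with equality exactly when $b_l=\frac{s_l-1}{s_l+1}a_l$. Summing over the cells of relay $k$ and telescoping gives
$$\|x_{[k]}\|^2\ge\mathrm{in}_k^2+(\mathrm{in}_k^2-\mathrm{out}_k^2)+\mathrm{out}_k^2=2\,\mathrm{in}_k^2 .$$
Equality is feasible for every $\mathrm{in}_k\ge0$. Thus $\mathrm{in}_k(x^*)/w_k$ minimizes $t^2-\Phi(t)$, and so equals $1$. It follows that
$$\|x^*_{[k]}\|=\sqrt2\,w_k,\qquad\mathrm{out}_k(x^*)=w_k\prod_{l_{k-1}<l<l_k}\frac{1-1/s_l}{1+1/s_l}\ge\frac{w_k}3 .$$
For the last inequality, note that the sum of $1/s_l$ over these cells is below $1/2$, and apply repeatedly
$$\frac{1-t}{1+t}\cdot\frac{1-t'}{1+t'}\ge\frac{1-t-t'}{1+t+t'}\qquad(t,t'\ge0).$$

As $\tau\downarrow0$, the closed sets $\mathcal Y_\tau$ decrease to $\mathcal Y_0$. The minimizers stay bounded because $G$ is coercive and $0\in\mathcal Y_\tau$. Every cluster point lies in $\mathcal Y_0$ and has value at most $\min_{\mathcal Y_0}G$. So the minimizers converge to the one just computed, and any small enough $\tau>0$ works. ∎

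Fix this $\tau$, put $R=(2+4c_1)\sqrt{\bar sW_1}$, and let

$$\bar{\mathcal X}=\{x\in\mathcal Y_\tau:\ |x_l|_l\le R\ \text{ for }l=0,\dots,M\}.$$

This set is compact and convex. It contains every point of $\mathcal Y_\tau$ with norm at most $(2+4c_1)\sqrt{W_1}$, including $0$ and $x^*$. Since $H\ge0$ on $\bar{\mathcal X}$ and $H(x^*)=0$, the minimum of $\bar F$ on $\bar{\mathcal X}$ is $\bar F^*=G(x^*)$.

Let $\bar{\mathcal D}$ denote $\mathcal D_\ell$ for this problem. Call relay $k$ *closed at $x$* if $\mathrm{out}_k(x)<w_k/8$. In that case Lemma A.2 gives

$$\|x_{[k]}-x^*_{[k]}\|\ge w_k/8. \tag{A9}$$

**Lemma A.3:** *We have $\bar F(0)-\bar F^*\le6W_1$. There is a universal $c_2$ such that, for all $x\in\bar{\mathcal X}$:*

(a) *$\bar F(x)-\bar F^*\ge\frac1{128}\sum_{k\text{ closed}}w_k^2$;*

(b) *if $k$ is the first closed relay, then $\bar{\mathcal D}(x)\ge w_k^2/512$;*

(c) *if $\rho<1$, then $\bar F(x)-\bar F^*\le c_2\bar{\mathcal D}(x)/(1-\rho^2)$.*

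**Proof:** The first claim follows from $\bar F(0)\le0$ and $G\ge-6W_1$. Part (a) follows from (A9) and
$$\bar F(x)-\bar F^*\ge G(x)-G(x^*)\ge\tfrac12\|x-x^*\|^2 .$$

For (b) and (c), take $y\in\bar{\mathcal X}$ and put $\Gamma=\langle\nabla\bar F(x),x-y\rangle$. Evaluating (3) at $x+(y-x)/(4\ell)$ gives $\bar{\mathcal D}(x)\ge\Gamma/2-\|x-y\|^2/16$. Therefore

$$\Gamma\ge\tfrac14\|x-y\|^2\quad\Longrightarrow\quad\bar{\mathcal D}(x)\ge\Gamma/4. \tag{A10}$$

Suppose first that no relay is closed. Then $H(x)=0$ and $\nabla H(x)=0$. With $y=x^*$, strong convexity gives $\Gamma\ge\bar F(x)-\bar F^*+\frac12\|x-y\|^2$. Hence $\bar F(x)-\bar F^*\le4\bar{\mathcal D}(x)$.

Now let $k$ be the first closed relay. The summands of $H$ with index at most $k$ vanish at $x$, and so do their gradients. Thus
$$H(x)\le6W_k,\qquad\|\nabla H(x)\|\le c_1\sqrt{W_k}.$$

*Case 1: $\|x-x^*\|\ge4c_1\sqrt{W_k}$.* Take $y=x^*$. Then $|\langle\nabla H(x),x-y\rangle|\le\frac14\|x-y\|^2$, and so
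$$\Gamma\ge G(x)-\bar F^*+\tfrac14\|x-y\|^2 .$$
In particular, $\bar F(x)-\bar F^*\le\Gamma+6W_k$.

*Case 2: $\|x-x^*\|<4c_1\sqrt{W_k}$.* Obtain $y$ from $x$ by replacing $x_{[i]}$ with $x^*_{[i]}$ for all $i\le k$. By separability, $y\in\mathcal Y_\tau$ and $G(y)\le G(x)$. Also
$$\|y\|\le\|x^*\|+\|x-x^*\|\le(2+4c_1)\sqrt{W_1},$$
so $y\in\bar{\mathcal X}$.

Within $V_1+\dots+V_k$, the only partial derivative of $H$ at $x$ that can be non-zero is the one in $\mathrm{out}_k$, and it is non-positive. Since $\mathrm{out}_k(x-y)<0$, we get $\langle\nabla H(x),x-y\rangle\ge0$. Hence
$$\Gamma\ge G(x)-G(y)+\tfrac12\|x-y\|^2 .$$
The component of $y$ orthogonal to $V_1+\dots+V_k$ has norm at most $(2+4c_1)\sqrt{W_k}$. Using $0\le\Phi\le6$, we obtain
$$G(y)-G(x^*)\le\big(\tfrac12(2+4c_1)^2+6\big)W_k .$$
Therefore $\bar F(x)-\bar F^*\le\Gamma+c_3W_k$, where $c_3=\frac12(2+4c_1)^2+12$.

In both cases (A10) applies. In Case 1 we have $\Gamma\ge4W_k$, and in Case 2 we have $\Gamma\ge w_k^2/128$ by (A9). This proves (b). Finally, if $\rho<1$, then (b) gives
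$$W_k\le\frac{w_k^2}{1-\rho^2}\le\frac{512\,\bar{\mathcal D}(x)}{1-\rho^2}.$$
Thus (c) holds with $c_2=4+512c_3$. ∎

To handle distant gradient queries, put $R'=2R\sqrt{\bar s(M+1)}$. Then $\|x\|\le R'/2$ on $\bar{\mathcal X}$. Let $\chi$ be a smooth radial function that equals $1$ for $\|x\|\le3R'/4$ and $0$ for $\|x\|\ge R'$. The *base problem* is

$$f_1=\dots=f_n=\chi\bar F,\qquad h=0,\qquad\mathcal X=\bar{\mathcal X},\qquad x^0=0 .$$

The cutoff changes nothing near $\bar{\mathcal X}$, so Lemma A.3 applies to it.

**Lemma A.4:** *If $D$ is large enough, then for every $(J,J')$-method there are unit vectors $u_l^\pm$ with the following property. With probability at least $1/2$, the output on the base problem either lies outside $\bar{\mathcal X}$ or has all relays $K_0,\dots,K$ closed.*

**Proof:** Draw the $u_l^\pm$ independently and uniformly from the unit sphere, independently of the method's random seed. Since $h=0$, the $l$th $\mathcal{CPO}$ call returns the $B_l$-projection of $z=x-\eta B_l^{-1}g$ onto $\bar{\mathcal X}$. We regard $z$ as the query.

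*Step 1: a truncated run.* Let $\bar F^{(t)}$ be (A8) with only the summands for which $l_{k-1}\le t$. Let $\bar{\mathcal X}^{(t)}\supseteq\bar{\mathcal X}$ be defined by all the ball constraints and by (A7) for $l\le t$ only. Both objects depend only on the vectors of levels at most $t$.

Run the method with modified oracles. After $t$ $\mathcal{CPO}$ calls, answer gradient queries using $\chi\bar F^{(t)}$, and answer the next $\mathcal{CPO}$ query by projecting onto $\bar{\mathcal X}^{(t+1)}$.

Say that a query or the output has *age* $t$ if exactly $t$ $\mathcal{CPO}$ calls precede it. The answer to the $t$th $\mathcal{CPO}$ call also has age $t$. There are at most $J'+2J+1$ such points. By induction, a point $z$ of age $t$ is a function of the seed and of the vectors of levels at most $t$. So is the event that a given point of the run has age $t$. For $l>t$, the conditional expectation of $a_l(z)^2+b_l(z)^2$ given these data is therefore at most $\bar s|z_l|_l^2/D$.

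Put
$$\delta=\min\Big\{\frac1{\sqrt{2\bar s}},\ \frac\tau{4\sqrt{\bar s}R'}\Big\},$$
which does not depend on $D$, and take $D\ge2(J'+2J+1)M\bar s/\delta^2$. By Markov's inequality and a union bound, with probability at least $1/2$,

$$a_l(z)^2+b_l(z)^2\le\delta^2|z_l|_l^2\quad\text{for every point $z$ of the run and every $l$ above its age.} \tag{A11}$$

We show that on this event all answers are correct for the base problem.

*Step 2: gradient queries.* Let $z$ be a gradient query of age $t$. If $\|z\|\ge R'$, both oracles return zero. Otherwise, for $l>t$, (A11) gives
$$|a_l(z)|\le\delta\sqrt{\bar s}R'\le\tau/4<w_K/16 .$$
The factor $\Psi_{k-1}$ of every omitted summand thus vanishes near $z$, and the answer is correct.

*Step 3: proximal queries.* Let $z$ be the $l$th $\mathcal{CPO}$ query, which has age $l-1$. Let $y$ be its $B_l$-projection onto $\bar{\mathcal X}^{(l)}$, which has age $l$. By (A11), $|a_i(y)|,|b_i(y)|\le\delta R$ for all $i>l$. It remains to bound $b_l(y)$.

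Split block $l$ into $U=\ker a_l$ and its orthogonal complement with respect to $|\cdot|_l$. Let $y_U$ and $z_U$ be the components of $y_l$ and $z_l$ in $U$. In $\bar{\mathcal X}^{(l)}$, block $l$ is constrained only through $a_l$ and the ball $|\cdot|_l\le R$. On this block the projection metric is also $|\cdot|_l$. If all other components of $y$ are held fixed, $y_U$ is therefore the projection of $z_U$ onto a ball centred at the origin. So $y_U=\theta z_U$ for some $\theta\in[0,1]$, and $\theta|z_U|_l\le R$.

Because $b_l$ is orthogonal to $a_l$, it vanishes on the complement of $U$. Hence $b_l(y)=\theta b_l(z)$. By (A11) and the bound on the dual norm of $a_l$,
$$|z_U|_l^2\ge|z_l|_l^2-s_la_l(z)^2\ge\tfrac12|z_l|_l^2 .$$
Consequently
$$|b_l(y)|\le\theta\delta|z_l|_l\le\sqrt2\,\delta R .$$

Every functional in an omitted constraint (A7) thus has absolute value at most $\tau/2$ at $y$, so $y\in\bar{\mathcal X}$. As $\bar{\mathcal X}\subseteq\bar{\mathcal X}^{(l)}$, the point $y$ is also the projection of $z$ onto $\bar{\mathcal X}$.

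*Step 4: the output.* On the event (A11), the truncated run coincides with the true run. The output has age at most $J<l_{K_0}$. If it lies in $\bar{\mathcal X}$, then $|\mathrm{out}_k|\le\delta R<w_k/8$ for all $k\ge K_0$. The conclusion therefore holds with probability at least $1/2$ over the vectors and the seed together. By Fubini's theorem, it holds with probability at least $1/2$ for some fixed choice of the vectors. ∎

**Scaling.** Choose $r>0$ with $6W_1Lr^2/\ell=\Delta$, and set
$$f_i(x)=\frac{Lr^2}\ell(\chi\bar F)(x/r),\qquad\mathcal X=r\bar{\mathcal X}.$$
This problem satisfies AS1. Each of its oracle calls can be simulated by one call for the base problem, so Lemma A.4 applies to $\hat x/r$. For $x\in\mathcal X$,

$$P(x)-P^*=\frac\Delta{6W_1}\big(\bar F(x/r)-\bar F^*\big),\qquad\mathcal D_L(x)=\frac{L\Delta}{6\ell W_1}\,\bar{\mathcal D}(x/r). \tag{A12}$$

Outside $\mathcal X$, both left-hand sides are infinite.

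**Proof of Theorem 4.1:** Take $\rho=1$ and $K=K_0$, so that $W_1=K_0\le1+2\Sigma_J$. By Lemma A.4, Lemma A.3(b) and (A12), with probability at least $1/2$,
$$\mathcal D_L(\hat x)\ge\frac{L\Delta}{3072\,\ell\,(1+2\Sigma_J)}.\qquad∎$$

**Proof of Theorem 4.2:** Let $C=8c_2\ell$, and define $\rho$ by $1-\rho^2=2c_2\ell/\kappa_2\le1/4$. By Lemma A.3(c) and (A12), for $x\in\mathcal X$,
$$\mathcal D_L(x)\ge\frac{L(1-\rho^2)}{c_2\ell}\,(P(x)-P^*)=\frac{2L}{\kappa_2}\,(P(x)-P^*).$$
This is the CP-PL inequality with $\mu=L/\kappa_2$.

Choose $K$ so large that $\rho^{2(K-K_0+1)}\le1/2$. Then $W_{K_0}/W_1\ge\frac12\rho^{2(K_0-1)}$. We also have $\rho^2\ge e^{-2(1-\rho^2)}$ and $K_0-1\le2\Sigma_J$. By Lemma A.4, Lemma A.3(a) and (A12), with probability at least $1/2$,
$$P(\hat x)-P^*\ge\frac{\Delta\,W_{K_0}}{768\,W_1}\ge\frac\Delta{1536}\exp\Big(-\frac{C\,\Sigma_J}{\kappa_2}\Big).\qquad∎$$
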